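# The Price of Infinite Exchangeability in Randomized Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Randomized Linear Classifier (RLC) predicts by a majority vote of random halfspaces. To make it permutation invariant, Cotta, Yehuda, Schuster and Maddison draw its weights i.i.d. given a latent variable, as in de Finetti's theorem. A finite exchangeable law can be far from having this form, so the restriction could cost exponentially many votes. We show that its cost is quasi-polynomial. If any RLC solves an invariant task on $n$ items from $\{-M,\dots,M\}^k$ with $m$ votes, then one with conditionally i.i.d. weights solves it with $\exp(O(\log^7(mnkM)))$ votes, once a constant coordinate is appended to each item. No polynomial bound holds: for one task the number of votes rises from $n^{O(1)}$ to $n^{\Omega(\log n/\log\log n)}$. The upper bound follows from a signed de Finetti theorem for characteristic functions, which covers all $n$ coordinates and is independent of $k$. It extends to bipartite graphs and higher-order arrays, and it gives a Barron-type theorem for exactly invariant set models.

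## 1 Introduction

Building a symmetry into a model is useful only if the restricted model can still solve its tasks at a reasonable cost. Cotta et al. [1] proposed to obtain symmetry through randomness. Their RLCs sample linear classifiers independently of the input and return the majority vote. The prediction is invariant in distribution whenever the law of the weights is invariant.

To turn this principle into an architecture, they pass from finite to *infinite* invariance. The theorems of de Finetti and Aldous–Hoover then let one shared generator produce all the weights from independent noise. This step discards many invariant laws. For instance, nondegenerate i.i.d. weights cannot always sum to zero, so they cannot exactly cancel a common translation of the items. In [1] the step rests on an assumption about the data distribution, and its effect on the number of votes is not bounded. The known exact representations of finite exchangeable laws lose a factor exponential in $n$.

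We determine the scale of this cost, with no assumption on the data distribution. There are three contributions.

i) We prove that the characteristic function of any exchangeable sequence of $n$ vectors is uniformly $\varepsilon$-close to a combination of i.i.d. products with total weight $\exp(O(\log^7(n/\varepsilon)))$ (Theorem 1).

ii) We deduce that conditionally i.i.d. weights match *every* RLC on *every* invariant set task with bounded integer items, up to a quasi-polynomial increase in the number of votes (Theorem 2). A super-polynomial increase is sometimes necessary (Theorem 3).

iii) We obtain deterministic, exactly invariant set models of quasi-polynomial size (Corollary 1). We also extend the upper bound to arrays whose axes are permuted separately (Theorem 4).

### 1.1 Related Work

**Randomized linear classifiers.** RLCs are a special case of the coin-flipping networks of Sieradzki et al. [2]. Their invariant versions are due to [1]. An RLC is a randomized majority of threshold gates, and the Fourier description we use is standard for such circuits; see [3].

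**Finite de Finetti theorems.** Diaconis and Freedman [4] approximate $j$ out of $n$ exchangeable variables by an i.i.d. mixture. Over general alphabets this requires $j\ll\sqrt n$. All $n$ variables have an exact representation as a *signed* mixture [5, 6], but its weight can be exponential. Han and Niles-Weed [7] compare permutation mixtures with product laws on all $n$ coordinates, under regularity conditions on the components. We allow every exchangeable law and restrict only the tests, which must be linear.

**Invariant approximation.** Deep Sets [8] are universal, but they are subject to width lower bounds [9, 10]. Siegel et al. [11] give approximation rates for Hölder functions. Levin and Chandrasekaran [12] give sampling rates for functions that are continuous in a sampling metric. The closest analogue of Corollary 1 is due to Abrahamsen and Lin [13], who treat antisymmetric Barron functions. Antisymmetrizing a plane wave gives a determinant. Symmetrizing it gives a permanent, which is the object we have to approximate.

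**Linear sketches.** Multi-scale subsampling [14] yields universal sketches for symmetric norms [15], and i.i.d. infinitely divisible weights yield sketches for many additive statistics [16]. These results concern particular families of functions in small space. Our tasks are arbitrary, and the given RLC may use far more votes than the input has coordinates. Our proof borrows subsampling from [14], multi-index telescoping from [17], and Taylor truncation of permanents from [18].

## 2 Randomized Linear Classifiers

A *task* is a function $y:\mathcal X\to\{-1,1\}$. An *RLC* is a random pair $(a,b)$, independent of the input. Its vote on $x$ is $\operatorname{sgn}(\langle a,x\rangle-b)$, with $\operatorname{sgn}(0)=1$. Its *margin* is
$$\gamma=\min_{x\in\mathcal X}\ y(x)\,\mathbb E\operatorname{sgn}(\langle a,x\rangle-b).$$
If $\gamma>0$, the majority of $m$ independent votes errs with probability at most $e^{-m\gamma^2/2}$. Conversely, success probability $2/3$ on every input forces $\gamma=\Omega(m^{-1/2})$. The number of votes is therefore $\Theta(\gamma^{-2})$, and we state our results in terms of margins.

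Write $\mathsf e(t)=e^{\mathrm it}$. A *wave* is a function $x\mapsto\mathsf e(\langle\alpha,x\rangle)$. A *combination* is an absolutely convergent sum or integral with complex coefficients, and its *weight* is the total absolute value of the coefficients. Throughout, $n\ge2$, and implied constants are absolute unless indicated.

**Proposition 1 (Votes and waves).**

*(a) On $\{-M,\dots,M\}^\ell$, every function $\operatorname{sgn}(\langle a,x\rangle-b)$ is a combination of waves of weight $O(\ell\log(2\ell M))$.*

*(b) If $\varphi$ is real and continuously differentiable on $[-\tau,\tau]$, then on this interval $\varphi(Y)$ is a real combination of the functions $\operatorname{sgn}(Y-b)$, of weight at most $\max|\varphi|+\tau\max|\varphi'|$.*

A combination as in (b) becomes an RLC when we sample a term in proportion to its weight and move the sign of its coefficient into $(a,b)$. This divides the combination by its weight. All proofs are in Appendix A.

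## 3 Infinitely Invariant Randomized Linear Classifiers

An input is now a list $x=(x_1,\dots,x_n)$ of items in $\mathbb R^k$. Put $\bar x_i=(x_i,1)$. For a law $\lambda$ on $\{-1,0,1\}^K$ and a matrix $G\in\mathbb R^{(k+1)\times K}$, define
$$\Pi_G(x)=\prod_{i=1}^n\mathbb E_{u\sim\lambda}\,\mathsf e(\langle Gu,\bar x_i\rangle).$$
This is the characteristic function of the i.i.d. weights $Gu_1,\dots,Gu_n$, evaluated at $\bar x$.

**Theorem 1 (A de Finetti theorem for linear tests).** *Let $0<\varepsilon\le1/2$ and $L=\log(n/\varepsilon)$. There is a law $\lambda$, depending only on $n$ and $\varepsilon$ and with $K=O(L^5)$, such that the following holds for every $k$. If $f:(\mathbb R^k)^n\to\mathbb C$ is permutation invariant and is a combination of waves of weight at most $1$, then some complex measure $\nu$ satisfies*
$$\sup_x\Big|f(x)-\int\Pi_G(x)\,d\nu(G)\Big|\le\varepsilon,\qquad \|\nu\|\le\exp(O(L^7)).$$
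*In particular, this holds when $f$ is the characteristic function of an exchangeable sequence $(a_1,\dots,a_n)$.*

The error $\varepsilon$ is essential. Consider a uniformly random ordering of $n$ distinct vectors. The $n$-th power of a complex measure of total variation at most $1$ puts mass at most $n!/n^n$ on these orderings. An exact representation therefore has weight at least $n^n/n!$.

The proof starts from the fact that a symmetrized wave is the normalized permanent of a matrix with unimodular entries. This permanent is negligible unless the matrix is close to rank one. In that case it is approximately a rapidly varying phase times a polynomial of low degree. A polylogarithmic number of random signed sums of rows suffices to recognize this case and to locate the phase.

### 3.1 RLCs for set data

**Definition 1 (Randomized Set Classifier, after [1]).** An *RSetC* draws independent noise variables $u,u_b,u_1,\dots,u_n$, with the $u_i$ identically distributed, and votes
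$$\operatorname{sgn}\Big(\sum_i\langle f(u,u_i),\bar x_i\rangle-g(u,u_b)\Big).$$

This is the model of [1] applied to $\bar x$. We allow measurable generators $f$ and $g$. On a finite domain, ReLU generators with uniform noise approximate the classifiers constructed below arbitrarily well.

**Theorem 2 (RSetCs simulate all RLCs).** *Let $\mathcal X\subseteq(\{-M,\dots,M\}^k)^n$ and $y$ be permutation invariant. Suppose that some RLC has margin $\gamma>0$, and put $L=\log(2nkM/\gamma)$. Then some RSetC has margin $\exp(-O(L^7))$. Its weights have the form $Gu_i$, where $G$ is a random matrix with $O(L^5)$ columns and the $u_i$ are i.i.d. with a law depending only on $n,k,M,\gamma$.*

Thus the item noise needs no learning, and the generator can be linear in it. Only the law of $(G,b)$ depends on the task.

**Is a super-polynomial loss necessary?** It is, already for a geometric task. The set contains $n-r$ copies of an unknown background point, together with $r$ numbered points that nearly form an orthogonal frame. The label is the orientation of the frame.

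**Theorem 3 (Separation).** *There are constants $c,r_0>0$ with the following property. Let $n$ be even and let $r$ be a multiple of $8$ with $r_0\le r\le n^c$. Some permutation-invariant task on a subset of $(\{-n,\dots,n\}^{2r})^n$ has an RLC of margin $r^{-O(r)}$, while every RSetC has margin at most $n^{-cr}$.*

For constant $r$, a constant number of votes becomes a polynomial of arbitrarily large degree. For $r=\Theta(\log n/\log\log n)$, a polynomial number becomes $n^{\Omega(\log n/\log\log n)}$.

**How much can RLCs gain over exactly invariant models?** A *product-pooling model of width $W$* is a function $\sum_{l=1}^Wc_l\prod_i\psi_l(x_i)$. It is the multiplicative form of Deep Sets with a linear readout, and it is deterministic and exactly invariant.

**Corollary 1 (Exact invariance).**

*(a) In the setting of Theorem 1, for every input distribution $P$, some product-pooling model of width $\exp(O(L^7))$ is within $2\varepsilon$ of $f$ in $L^2(P)$.*

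*(b) In the setting of Theorem 2, $y$ is the sign of the real part of a product-pooling model of width $\exp(O(L^7))$.*

*In both cases each $\psi_l$ is a combination of $\exp(O(L^5))$ waves.*

Part (a) is an invariant counterpart of Barron's theorem [19]. Its width is independent of the item dimension and quasi-polynomial in the set size. Part (b) shows that on sets an RLC saves at most a quasi-polynomial factor over one exactly invariant pooling layer.

### 3.2 RLCs for array data

Now let $x=(x_{\mathbf i})_{\mathbf i\in[n]^d}$, and suppose that the task is invariant under a separate permutation of each axis. For $d=2$ this covers bipartite graphs and user–item matrices.

**Definition 2 (Randomized Array Classifier).** An *RArrayC* gives $\bar x_{\mathbf i}$ the weight $f(u,u^1_{i_1},\dots,u^d_{i_d})$ and uses the threshold $g(u,u_b)$. All noise variables are independent, and those on the same axis are identically distributed.

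These weights have the Aldous–Hoover form for separately exchangeable arrays [20].

**Theorem 4 (RArrayCs simulate all RLCs).** *Fix $d$. Suppose that such an invariant task has entries in $\{-M,\dots,M\}^k$ and an RLC of margin $\gamma>0$. Put $L=\log(2nkM/\gamma)$. Then some RArrayC has margin $\exp(-L^{O_d(1)})$. On the $k$ data coordinates, its generator is multilinear in axis noise of dimension $L^{O_d(1)}$.*

For bipartite graphs, random weight matrices of polylogarithmic rank thus simulate, with quasi-polynomially many votes, every RLC that uses polynomially many. The proof treats whole slices as items, so it depends on Theorem 1 being independent of $k$.

## 4 Conclusions

For linear classifiers on sets, replacing finite by infinite exchangeability has a quasi-polynomial cost, and the cost cannot be made polynomial. The same type of upper bound holds for separately exchangeable arrays.

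Three questions remain open. For polynomial parameters, the logarithm of the worst-case cost on sets lies between $\log^2n/\log\log n$ and $\log^7n$, up to constants. We do not know whether Theorem 2 holds without the constant coordinate. Finally, our proof does not cover graphs whose rows and columns are permuted jointly.

## A Proofs

### A.1 Proof of Proposition 1

(a) Let $\sigma(x)$ be the given function. The finite system $\sigma(x)(\langle a',x\rangle-b')\ge1$ is feasible. By Cramer's rule it has an integer solution with $|\langle a',x\rangle-b'|<P$ on the box, where $\log P=O(\ell\log(2\ell M))$. The square wave on $\mathbb Z/2P\mathbb Z$ has Fourier coefficients of total absolute value $O(\log P)$. Substitute $\langle a',x\rangle-b'$ into its expansion.

(b) We have
$$\varphi(Y)=\tfrac12\big(\varphi(\tau)+\varphi(-\tau)\big)\operatorname{sgn}(Y+\tau+1)+\tfrac12\int_{-\tau}^{\tau}\varphi'(b)\operatorname{sgn}(Y-b)\,db.$$
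Ties have measure zero, so negating a classifier negates its vote almost surely. ∎

### A.2 Four estimates

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\theta\in\mathbb T^{n\times n}$ and a uniform permutation $\pi$, put
$$F(\theta)=\mathbb E_\pi\,\mathsf e\Big(\sum_i\theta_{i\pi(i)}\Big).$$
Let $\omega(t)=1-\cos t$, so that $t^2/5\le\omega(t)\le t^2/2$ on $[-\pi,\pi]$. Define the *energy*
$$\mathcal E=n^{-3}\sum_{i,i',j,j'}\omega(\theta_{ij}-\theta_{i'j}-\theta_{ij'}+\theta_{i'j'}).$$
Bounds of the following type are known [21]. We include a short proof.

**Lemma 1.** $|F(\theta)|\le3e^{-\mathcal E/1024}$.

*Proof.* Since $\mathcal E\le2n$, we may assume $n\ge64$. Order the rows and the columns independently at random, so that $F=\mathbb E\,\mathsf e(\sum_t\theta_{i_tj_t})$. For $t\le n'=\lfloor n/64\rfloor$, let $\Delta_t$ be the double difference of $\theta$ on rows $i_{2t-1},i_{2t}$ and columns $j_{2t-1},j_{2t}$. Averaging over the swaps of these column pairs gives
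$$|F|\le\mathbb E\prod_{t\le n'}|\cos(\Delta_t/2)|\le\mathbb E\prod_{t\le n'}\big(1-\omega(\Delta_t)/4\big).$$

The *share* of row $i$ is the part of the sum defining $\mathcal E$ with first index $i$. Shares lie in $[0,2]$ and add up to $\mathcal E$. Define column shares in the same way. The first $2n'$ rows have expected total share at most $\mathcal E/32$. The Chernoff bound holds for sampling without replacement [22], so this total exceeds $\mathcal E/8$ with probability at most $e^{-\mathcal E/32}$. The same holds for columns.

As long as the used rows and the used columns each have total share at most $\mathcal E/8$, quadruples of unused indices carry at least half of the energy. The conditional mean of the next $\omega(\Delta_t)$ is then at least $\mathcal E/(2n)$. Hence $|F|\le2e^{-\mathcal E/32}+(1-\mathcal E/(8n))^{n'}$, and $n'\ge n/128$. ∎

A *pivot* is a pair $(i_0,j_0)$. Given one, put
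$$D_{ij}=\theta_{ij}-\theta_{i_0j}-\theta_{ij_0}+\theta_{i_0j_0},\qquad \Lambda=\sum_j\theta_{i_0j}+\sum_i\theta_{ij_0}-n\theta_{i_0j_0}.$$
Then $F(\theta)=\mathsf e(\Lambda)F(D)$. Let $h_{ij}\in(-\pi,\pi]$ represent $D_{ij}$, and set
$$S=\frac1n\sum_{i,j}h_{ij}^2,\qquad \mu=\frac1n\sum_{i,j}h_{ij}.$$
A uniform pivot satisfies $\mathbb ES\le5\mathcal E$. The next three lemmas concern a fixed pivot. They test whether $S$ is small, estimate $\mu$, and then approximate $F(D)$.

A *$p$-sparse vector* has independent entries, equal to $1$ and $-1$ with probability $p/2$ each and to $0$ otherwise.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $g$ be an integer with $2^g\ge4n$. For $1\le l<g$, put $\kappa_l=\mathbb E\,\omega(s^\top Dv)$, where $s$ is $2^{-l}$-sparse and $v$ is independently $2^{l-g}$-sparse. Then $\kappa_l\le2^{-g-1}nS$ for every $l$. If $nS\ge g2^g$, then $\kappa_l\ge c_0$ for some $l$.*

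*Proof.* The upper bound follows from $\omega(s^\top Dv)\le(s^\top hv)^2/2$.

For the lower bound, note that a $p$-sparse vector $s$ with $p\le1/2$ satisfies, for every $z\in\mathbb T^n$,
$$\mathbb E\,\omega(s^\top z)=1-\prod_i\big(1-p\,\omega(z_i)\big)\ge\tfrac12\min\Big(1,\ p\sum_i\omega(z_i)\Big).\tag{1}$$
Put $e_j=\sum_i\omega(D_{ij})\le2n$. Divide the columns into the classes $J_1=\{j:e_j\le2\}$ and $J_l=\{j:2^{l-1}<e_j\le2^l\}$ for $2\le l<g$. Since $\sum_je_j\ge nS/5$, some class has
$$\sigma:=2^{-g}\sum_{j\in J_l}e_j\ge1/5.$$

Fix this $l$, and let $p=2^{-l}$ and $w_j=\omega((s^\top D)_j)$. For $j\in J_l$, (1) gives $\mathbb Ew_j\ge pe_j/2$. We also have $\mathbb Ew_j^2\le81(pe_j)^2$. For $l\ge2$ this holds because $w_j\le2$ and $pe_j>1/2$. For $l=1$ it follows from
$$\mathbb Ew_j^2\le\tfrac14\mathbb E(s^\top h)_j^4\le\tfrac34\Big(\sum_ih_{ij}^2\Big)^2\le75(pe_j)^2.$$
Thus $V=2^{l-g}\sum_{j\in J_l}w_j$ has mean at least $\sigma/2$ and $L^2$ norm at most $9\sigma$. By the Paley–Zygmund inequality, $V\ge1/20$ with probability at least $1/1296$. Applying (1) to $v$ gives $\kappa_l\ge\frac12\mathbb E\min(1,V)\ge c_0$. ∎

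For an integer $q$, form random sets $[n]=I_q\supseteq\dots\supseteq I_0$ by keeping each element independently with probability $1/2$ at each step. Put
$$p_l=2^{l-q},\qquad s_0=\mathbf 1_{I_0},\qquad s_l=\mathbf 1_{I_l}-2\cdot\mathbf 1_{I_{l-1}}\quad(l\ge1).$$
These vectors have entries in $\{-1,0,1\}$, and $\sum_ls_l/p_l=\mathbf 1$. Let $(v_l)$ be an independent copy of $(s_l)$.

**Lemma 3.** *Suppose $S\le S_1$, where $S_1\ge1$. Let $q$ be the least positive integer with $2^q\ge80(q+1)nS_1$. With probability at least $4/5$, we have $|s_l^\top hv_{l'}|\le1$ whenever $l+l'\le q$, and*
$$\Big|\mu-\frac1n\sum_{l+l'\le q}\frac{s_l^\top hv_{l'}}{p_lp_{l'}}\Big|\le40qS_1.\tag{2}$$

*Proof.* We have $\mathbb Es_ls_l^\top=p_lI$ for $l\ge1$. Since $np_0\le1$, we also have $\mathbb Es_0s_0^\top\preceq2p_0I$. Hence $\mathbb E(s_l^\top hv_{l'})^2\le4p_lp_{l'}nS_1$. The sum of these bounds over $l+l'\le q$ is at most $8(q+1)2^{-q}nS_1\le1/10$. This bounds the probability that the first assertion fails.

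Extending the sum in (2) to all pairs gives exactly $\mu$. The omitted pairs have $l,l'\ge1$. Their terms are orthogonal, because $\mathbb Es_ls_j^\top=0$ for $l>j\ge1$. Indeed, off-diagonal entries vanish by independence, and $s_l(i)s_j(i)=-s_j(i)$ has mean zero. The mean square of the error is therefore at most
$$\frac{S_1}{n}\sum_{l+l'>q}\frac1{p_lp_{l'}}\le\frac{q2^qS_1}{n}\le160q^2S_1^2,$$
where the last step uses the minimality of $q$. By Markov's inequality, (2) fails with probability at most $1/10$. ∎

**Lemma 4.** *Let $N\le n$, $\hat\mu\in\mathbb R$ and $\zeta_{ij}=\mathsf e(D_{ij})-1$. Independently sample distinct rows $i_1,\dots,i_N$ and distinct columns $j_1,\dots,j_N$ uniformly, and put*
$$\widehat F=\mathsf e(\Lambda+\hat\mu)\sum_{l+l'\le N}\binom nl\frac{(-\mathrm i\hat\mu)^{l'}}{l'!}\prod_{t=1}^{l}\zeta_{i_tj_t}.$$
*Then $|\mathbb E\widehat F-F(\theta)|\le2^{-N}\exp(2|\mu-\hat\mu|+CS)$ for an absolute constant $C$.*

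*Proof.* Consider the entire function $\Phi(z)=e^{-\mathrm iz\hat\mu}\,\mathbb E_\pi\prod_i(1+z\zeta_{i\pi(i)})$. We have $F(\theta)=\mathsf e(\Lambda+\hat\mu)\Phi(1)$. Replacing $\Phi$ by its Taylor polynomial of degree $N$ at zero gives $\mathbb E\widehat F$.

Let $|z|=2$ and $\eta=\operatorname{Re}(\mathrm iz)$. The inequalities $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$, $|\zeta_{ij}|\le|h_{ij}|$ and $|\zeta_{ij}-\mathrm ih_{ij}|\le h_{ij}^2/2$ give
$$|1+z\zeta_{ij}|^2\le\exp(2\eta h_{ij}+6h_{ij}^2)\le1+2\eta h_{ij}+2Ch_{ij}^2.$$
The Carlen–Lieb–Loss inequality [23] states that, for every complex $n\times n$ matrix $B$,
$$\Big|\mathbb E_\pi\prod_iB_{i\pi(i)}\Big|\le\prod_i\Big(\frac1n\sum_j|B_{ij}|^2\Big)^{1/2}.$$
It yields $|\Phi(z)|\le\exp(\eta(\mu-\hat\mu)+CS)$. Cauchy's coefficient estimate on $|z|=2$ finishes the proof. ∎

### A.3 Proof of Theorem 1

Write $\theta_i$ for row $i$ of $\theta$.

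**Proposition 2.** *Let $0<\varepsilon\le1/2$ and $L=\log(n/\varepsilon)$. There is a law $\lambda$ on $\{-1,0,1\}^K$, with $K=O(L^5)$, such that $F$ is uniformly within $\varepsilon$ of a countable combination of weight $\exp(O(L^7))$ of the functions*
$$\theta\mapsto\prod_i\mathbb E_{u\sim\lambda}\,\mathsf e\big(\langle Bu,\theta_i\rangle+\langle\beta,u\rangle\big),\qquad B\in\mathbb Z^{n\times K},\ \beta\in\mathbb R^K.\tag{3}$$

*Proof.* We first describe a class of randomized procedures whose expected outputs are combinations of the functions (3). We then give such a procedure for $F$.

**Procedures.** Let $U$ be an $n\times K$ matrix with i.i.d. rows of law $\lambda$. Put $c=U^\top\mathbf 1$ and $Z=U^\top\theta$. A procedure sees $c$ and may use private coins.

It makes at most $J$ adaptive *readings*. A reading selects an integer combination of the entries of $Z$ and rounds it at random to an adjacent multiple of $2\pi/Q$, by linear interpolation. The procedure then selects a trigonometric polynomial in $Z$ of weight at most $A$ and outputs its value.

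As a function of the quantity being read, the probability of a given result is a translate of the tent function $(1-Q|t|/2\pi)_+$ on $\mathbb T$. The tent has nonnegative Fourier coefficients with sum $1$. Weight is submultiplicative, and there are at most $Q^J$ transcripts for each choice of coins. For fixed $c$, the expected output is thus a combination of characters of $Z$ of weight at most $Q^JA$.

There are at most $(2n+1)^K$ values of $c$, and the indicator of each is a combination of waves in $c$ of weight $1$. Finally, the expectation over $U$ of a character of $(c,Z)$ has the form (3). The expected output is therefore a combination of the functions (3) of weight at most
$$(2n+1)^KQ^JA.\tag{4}$$

**Sampling rows.** Let $t\le n/2$. Include in $U$ an independent block of $t$ columns, in which each row equals each standard basis vector with probability $1/n$ and is otherwise zero. With probability at least $(2e)^{-t}$, all $t$ column sums equal $1$. On this event, $Z$ contains $t$ distinct uniform rows of $\theta$.

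The event is visible from $c$. We can condition on it by outputting zero when it fails and dividing by its probability otherwise. This multiplies (4) by at most $(2e)^t$.

With $t=n$, the same construction succeeds with probability at least $e^{-n}$. It then represents $F$ exactly, with weight at most $(2n+1)^ne^n$. This settles the case $n<2N$, where $N=O(L^3)$ is chosen below. Assume from now on that $n\ge2N$.

**Parameters.** Choose the following in order.

- Take $S_0=O(L)$ with $3e^{-S_0/10240}\le\varepsilon/4$.
- Let $g$ be least with $2^g\ge4nS_0/c_0$, and put $S_1=g2^g/n=O(L^2)$.
- Take $q=O(L)$ as in Lemma 3.
- Take $N=O(L^3)$ with $2^{-N}\exp(2(40qS_1+1)+CS_1)\le\varepsilon/4$.
- Put $A=(N+1)^2(4n)^N=\exp(O(L^4))$.
- Take an integer $Q=2^{O(L)}$ with $2\pi/Q\le\min\{c_0/8,\ 4^{-q}(q+1)^{-2}\}$.
- Let $T=O(L^4)$ be odd, with a sufficiently large implied constant.

**The procedure.**

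1. Sample $\lceil\log_2(4/\varepsilon)\rceil$ independent uniform pivots.
2. For each pivot, estimate every $\kappa_l$ of Lemma 2 from $T$ independent readings. Accept the pivot if all its estimates are at most $c_0/2$. If no pivot is accepted, output $0$. Otherwise keep the first accepted one.
3. Compute the estimator in (2) $T$ times with fresh vectors. In place of $s_l^\top hv_{l'}$, use the representative in $(-\pi,\pi]$ of a reading of $s_l^\top Dv_{l'}$. Let $\hat\mu$ be the median, clipped to $[-\pi n,\pi n]$.
4. Sample fresh rows and columns, and output $\widehat F$ from Lemma 4.

The left vectors $s$ are columns of $U$, and all pivots share those of step 2. We also include the column $\mathbf 1$. The rows of the resulting $U$ are i.i.d. The right vectors $v$ and the column indices are private coins. The readings are legal, because
$$s^\top Dv=\big(s^\top\theta-(s^\top\mathbf 1)\theta_{i_0}\big)\big(v-(\mathbf 1^\top v)\mathbf 1_{\{j_0\}}\big)$$
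and $s^\top\mathbf 1$ is an entry of $c$. The output is a trigonometric polynomial in $Z$ of weight at most $A$.

We have $K=O(LT)=O(L^5)$ and $J=O(L^2T)=O(L^6)$. Hence (4), including the cost of sampling rows, is $\exp(O(L^7))$.

**Error.** Call a run *bad* if any of the following happens:

- a pivot with $S\le S_0$ is rejected;
- a pivot with $S>S_1$ is accepted;
- the kept pivot has $S\le S_1$ and $|\hat\mu-\mu|>40qS_1+1$.

By Lemma 2, $S\le S_0$ implies that every $\kappa_l\le c_0/8$, and $S>S_1$ implies that some $\kappa_l\ge c_0$. Rounding changes each estimate by at most $c_0/8$. On the event of Lemma 3, no reading in step 3 wraps around the circle, and rounding changes the estimator by at most $1$. By Hoeffding's inequality, a run is bad with probability $O(L^2)e^{-\Omega(T)}\le\varepsilon/(4(A+1))$. Bad runs contribute at most $\varepsilon/4$ to the error.

Badness is determined before step 4. If a run is not bad and keeps a pivot, Lemma 4 puts its conditional expected output within $\varepsilon/4$ of $F$.

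If a run is not bad and keeps no pivot, then all pivots have $S>S_0$ and the output is zero. When $\mathcal E\ge S_0/10$, Lemma 1 gives $|F|\le\varepsilon/4$. Otherwise each pivot has $S\le S_0$ with probability at least $1/2$, so this case has probability at most $\varepsilon/4$. The total error is less than $\varepsilon$. ∎

To prove Theorem 1, write $f(x)=\int\mathsf e(\sum_i\langle\alpha_i,x_i\rangle)\,d\rho(\alpha)$ with $\|\rho\|\le1$. By invariance, $f(x)=\int F(\theta)\,d\rho(\alpha)$, where $\theta_{ij}=\langle\alpha_j,x_i\rangle$. Under this substitution, (3) becomes $\Pi_G(x)$ with $Gu=(\sum_j(Bu)_j\alpha_j,\ \langle\beta,u\rangle)$. Integrate the approximation of Proposition 2 against $\rho$. ∎

### A.4 Proof of Theorem 2

Average the expected vote of the given RLC over all orderings of the input. The result $V$ is invariant and satisfies $yV\ge\gamma$ on $\mathcal X$. By Proposition 1(a), it agrees on the box with an invariant combination of waves of weight at most $W=O(nk\log(2nkM))$.

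Apply Theorem 1 to $V/W$ with $\varepsilon=\gamma/(2W)$. We obtain a measure $\nu$ with
$$y(x)\operatorname{Re}\int\Pi_G(x)\,d\nu(G)\ge\gamma/2\quad(x\in\mathcal X),\qquad\|\nu\|\le\exp(O(L^7)).\tag{5}$$
Since $u$ and $\bar x_i$ are integer vectors, we may reduce the entries of $G$ to $[-\pi,\pi]$. Then $Y_G=\sum_i\langle Gu_i,\bar x_i\rangle$ is bounded in absolute value by $\tau=\pi Kn(k+1)M$. The real part in (5) equals
$$\int\mathbb E_{u_1,\dots,u_n}\cos(Y_G+\phi_G)\,d|\nu|(G)$$
for suitable phases $\phi_G$.

Expand each cosine by Proposition 1(b). Let the global noise select $G$, a threshold and a sign in proportion to the resulting weights. This is an RSetC of margin at least $\gamma/(2(1+\tau)\|\nu\|)$. ∎

### A.5 Proof of Theorem 3

Let $w=\lfloor n^{1/64}\rfloor$. By the choice of $c$ and $r_0$, we may assume that $r$ and $w$ are large and that $r\le w^{1/4}$.

**The task.** Draw independently a uniform $t\in\{1,\dots,w\}^r$, a Haar matrix $R\in\mathrm O(r)$ with rows $R_l$, and uniform $\xi_1,\dots,\xi_r\in[0,w^3)^r$. Put $Y_l=\lfloor w^4R_l+\xi_l\rfloor$, coordinatewise. The input consists of the $r$ marked items $(Y_l,\mathbf 1_{\{l\}})$ and $n-r$ copies of $(t,0)$.

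Let $\mathcal X$ contain all orderings of all such lists. The matrix $\widetilde Y$ with rows $(Y_l-t)/w^4$ is within $2r/w$ of $R$ in operator norm. Define $y(x)=\operatorname{sgn}\det\widetilde Y=\det R$.

**An RLC.** Take independent uniform vectors $s^1,\dots,s^r\in\{-1,1\}^n$, each with sum zero. Let $z_l$ be the first $r$ coordinates of $\sum_is^l_ix_i$, divided by $w^4$. Let $\chi_l$ be coordinate $r+l$ of this sum, which is the sign given to the $l$-th marked item.

Since $s^l$ sums to zero, $z_l$ is a signed sum of the rows of $\widetilde Y$. Hence $\mathbb E[\chi_lz_l]$ is row $l$ of $\Gamma\widetilde Y$, where $\Gamma$ has diagonal entries $1$ and off-diagonal entries $-1/(n-1)$. By independence,
$$y(x)\,\mathbb E\det(\chi_lz_l)_{l\le r}=\det\Gamma\cdot|\det\widetilde Y|\ge(1-r/n)(1-2r/w)^r\ge1/2.$$
This determinant is a signed sum of $r!$ products of $2r$ linear forms in $x$, each bounded by $2r$ on $\mathcal X$. For independent uniform signs $\epsilon_j$,
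$$\prod_{j=1}^{2r}\ell_j=\frac1{(2r)!}\,\mathbb E\Big[\prod_j\epsilon_j\,\Big(\sum_j\epsilon_j\ell_j\Big)^{2r}\Big].$$
Proposition 1(b) with $\tau=4r^2$ now gives an RLC of margin $r^{-O(r)}$.

**Products have small correlation.** We claim that, for $\psi(z)=\mathbb E\,\mathsf e(\langle\alpha,\bar z\rangle)$ with any random vector $\alpha$,
$$\Big|\mathbb E_x\Big[y(x)\prod_i\psi(x_i)\Big]\Big|\le w^{-r/10}.\tag{6}$$
Let $\psi_l$ be the restriction of $\psi$ to items with mark $l$, where $l=0$ denotes the background. Then $\psi_l(z)=\mathbb E\,\mathsf e(\langle a,z\rangle+\beta_l)$ for $z\in\mathbb Z^r$, with random phases $\beta_l$ and a common random vector $a\in[-\pi,\pi]^r$. The expectation in (6) factors as
$$\mathbb E_t\big[\psi_0(t)^{n-r}\big]\cdot\mathbb E_{R,\xi}\Big[\det R\prod_{l=1}^r\psi_l(Y_l)\Big].\tag{7}$$
Both factors have modulus at most $1$. Let $\mathcal T$ be the set of $t$ with $|\psi_0(t)|\ge1-n^{-1/2}$. If $|\mathcal T|\le w^{r/2}$, the first factor has modulus at most $w^{-r/2}+e^{-\sqrt n/2}$, which proves (6).

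Otherwise, differences of points of $\mathcal T$ include $r/2$ linearly independent vectors $v_j$. This is because an affine subspace of dimension $h$ contains at most $w^h$ points of the box. For $t\in\mathcal T$, the variable $\mathsf e(\langle a,t\rangle+\beta_0)$ has mean square distance at most $2n^{-1/2}$ from a unimodular constant. So there are constants $\phi_j$ with
$$\mathbb E|\mathsf e(\langle a,v_j\rangle)-\mathsf e(\phi_j)|^2\le8n^{-1/2}.$$
Call a vector $a\in\mathbb R^r$ *good* if $\|a\|_\infty\le w^{-2}$ and $|\mathsf e(\langle a,v_j\rangle)-\mathsf e(\phi_j)|\le n^{-1/8}$ for all $j$. The second condition fails with probability at most $8rn^{-1/4}$.

For scalars $a\in[-\pi,\pi]$ and $z\in\mathbb R$, and uniform $\xi\in[0,w^3)$, Poisson summation for the tent function gives
$$\mathbb E\,\mathsf e(a\lfloor z+\xi\rfloor)=\Big(w^{-3}\sum_{j=0}^{w^3-1}\mathsf e(aj)\Big)\sum_{m\in\mathbb Z}\operatorname{sinc}^2\!\Big(\frac a2+\pi m\Big)\,\mathsf e\big((a+2\pi m)z\big),$$
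where $\operatorname{sinc}t=\sin t/t$. The first factor has modulus at most $\min\{1,\pi/(w^3|a|)\}$. The coefficients of the second sum add up to $1$, and the one at $m=0$ is at least $1-a^2$.

Apply this in each coordinate. It shows that $z\mapsto\mathbb E\psi_l(\lfloor z+\xi_l\rfloor)$ is a combination of waves of weight at most $1$. Its frequencies that are not good have total weight at most
$$\pi/w+rw^{-4}+8rn^{-1/4}\le4/w.$$

The second factor of (7) is therefore a combination, of weight at most $1$, of values $H(w^4A)$. Here the rows of $A$ are the chosen frequencies, and $H(A)=\mathbb E[\det R\cdot\mathsf e(\langle A,R\rangle)]$. Let $\sigma_j$ be the singular values of $A$. Haar invariance and averaging over the signs of the rows of $R$ give
$$|H(A)|=\Big|\mathbb E\Big[\det R\prod_j\sin(\sigma_jR_{jj})\Big]\Big|\le\prod_j\min(1,\sigma_j).\tag{8}$$

Matrices with more than $r/8$ rows that are not good have total weight at most $2^r(4/w)^{r/8}$. Consider any other $A$. Form $A'$ by subtracting one fixed good row from every good row and setting the remaining rows to zero. Then $A-A'$ has rank at most $r/8+1$.

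Let $V$ be the matrix with columns $v_j$. Two good vectors $a,a'$ satisfy $|\langle a-a',v_j\rangle|\le2r/w<\pi$. The second goodness condition therefore bounds every entry of $A'V$ by $4n^{-1/8}$ in absolute value.

The singular values of $V$ are at most $rw$. Their product is at least $1$, since $V$ is an integer matrix of full column rank. So at least $r/4$ of them are at least $1/(rw)$. It follows that $A'$ has norm at most $4r^2wn^{-1/8}\le w^{-5}$ on a subspace of dimension $r/4$.

Intersecting this subspace with the kernel of $A-A'$ shows that $A$ has at least $r/8-1$ singular values at most $w^{-5}$. By (8), $|H(w^4A)|\le w^{1-r/8}$. Since $2^r(4/w)^{r/8}+w^{1-r/8}\le w^{-r/10}$, this proves (6).

**From products to RSetCs.** The margin of an RSetC is at most the correlation of its vote with $y$ under our distribution. Condition on its global noise and threshold, so that its weights are i.i.d. Draw $P$ independent weights from their law, and let each item choose one of them uniformly. This changes the joint law of the weights by at most $n^2/P$ in total variation.

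Fix the $P$ weights. The vote is now a halfspace in the $P$ sums of the items $\bar x_i$ that made each choice. These sums lie in $\{-n^2,\dots,n^2\}^{P(2r+1)}$. Expand the vote by Proposition 1(a). After averaging over the choices, each wave becomes a product as in (6). The margin is thus at most
$$2n^2/P+O\big(Pr\log(Prn)\big)\,w^{-r/10}.$$
With $P=\lceil w^{r/30}\rceil$, this is at most $n^{-cr}$ for small $c$ and large $r_0$. ∎

### A.6 Proof of Corollary 1

We use Maurey's sampling argument, as in [19]. Draw $W$ matrices from $|\nu|/\|\nu\|$, and average the functions $\Pi_G$ with the corresponding coefficients of modulus $\|\nu\|$. The result is a product-pooling model and an unbiased estimate of $\int\Pi_G\,d\nu$.

Its variance at each point is at most $\|\nu\|^2/W$, which proves (a). For (b), use (5), Hoeffding's inequality and a union bound over $\mathcal X$, with $W=O(\|\nu\|^2\gamma^{-2}nk\log(2M+1))$. Each factor of $\Pi_G$ contains at most $3^K$ waves. ∎

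### A.7 Proof of Theorem 4

Average the expected vote over independent permutations $\pi_1,\dots,\pi_d$ of the axes. We approximate the result in stages. At stage $j$ we have a combination, of weight at most $W_j$, of terms
$$\mathbb E\,\mathsf e\Big(\sum_{\mathbf i}\big\langle A(u^1_{i_1},\dots,u^j_{i_j};\pi_{j+1}(i_{j+1}),\dots,\pi_d(i_d)),x_{\mathbf i}\big\rangle+\sum_{l\le j}\sum_i\langle\beta_l,u^l_i\rangle\Big),\tag{9}$$
where $A$ is multilinear in its first $j$ arguments. Proposition 1(a) gives stage $0$, with $W_0\ge1$ and $\log W_0=O_d(L)$.

In (9), condition on everything except $\pi_{j+1}$. The first sum has the form $\sum_i\theta_{i\pi_{j+1}(i)}$, where $\theta_{it}$ is the contribution of slice $i$ of that axis when it receives index $t$. Apply Proposition 2 with $\varepsilon_j=\gamma/(2dW_j)$.

The coefficients in Proposition 2 do not depend on $\theta$, so we may undo the conditioning. Each resulting term has the form (9) for stage $j+1$, with $A(\dots;t,\dots)$ replaced by $\sum_t(Bu)_tA(\dots;t,\dots)$. This stage adds error at most $\gamma/(2d)$, and
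$$\log W_{j+1}=O_d\big((L+\log W_j)^7\big).$$

After $d$ stages, the error is at most $\gamma/2$, the weight is $\exp(L^{O_d(1)})$, and every noise dimension is $L^{O_d(1)}$. Reduce the coefficients of $A$ and of the $\beta_l$ modulo $2\pi$. Spread each $\langle\beta_l,u^l_i\rangle$ evenly over the constant coordinates of its slice.

The phase in (9) is now a linear form in $\bar x$ with weights as in Definition 2, and it is bounded by $\exp(O_d(L))$. Taking real parts and applying Proposition 1(b), as in Appendix A.4, gives the required RArrayC. ∎
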